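# Ranking Reliability Under an Uncertain Gaussian Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample size needed for a reliable ranking can be forecast by fitting a Gaussian to the scores of a pilot study. We determine what such a fit guarantees, for $N\to\infty$ independent scores observed with Gaussian noise of a fixed pilot level. Over all score distributions that fit the Gaussian within sampling error, we find the asymptotic range of two errors in a much larger study: that of Kendall's $\tau$, and that of the limiting Top-K-List overlap with $K/N$ fixed. For Kendall's $\tau$, the Gaussian forecast is a lower bound on the error at every sample size, up to a factor $1-N^{-c}$. For the Top-K-List, the forecast of order $\epsilon^{-2}$ samples for a small error $\epsilon$ is correct when $\epsilon\gg(\log N)^{-1/2}$. When $\epsilon\ll(\log N)^{-1/2}$, a distribution indistinguishable from the Gaussian needs only $O(\log N\log(1/\epsilon))$ samples. We prove a lower bound that matches this example, including the constant. The method also gives the exact exponent for approximating a Gaussian by finite Gaussian location mixtures.

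## 1 Introduction

A ranking built from noisy measurements improves as data accumulate, and whoever plans an experiment wants to know how much data is enough. The answer depends on the distribution $q$ of the true scores, which must itself be learned from a noisy pilot study.

Zuk, Ein-Dor and Domany [1] expressed two measures of reliability, Kendall's $\tau$ and the Top-K-List (TKL) overlap, in terms of $q$ and the noise level. Their microarray scores looked Gaussian, so they took $q$ to be Gaussian, and concluded that stable gene lists require thousands of samples (see also [2]). We ask how far such forecasts can move when the Gaussian fit is all that is known about $q$.

By Cramér's theorem, exactly Gaussian observations force a Gaussian $q$. Sapogov and Maloshevskii showed that this theorem is only logarithmically stable (see [3]), and logarithmic rates are typical of Gaussian deconvolution [4, 5]. A logarithmic forecasting horizon is known for counting unseen species [6]. Pilot-based inference about discoveries and power is studied in [7, 8], and Ignatiadis and Wager [9] optimize functionals numerically over all $q$ that fit the data. These works do not give the range of ranking errors, which depends on the resolution of the pilot and not only on its order of magnitude.

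We find this resolution exactly. Measure scores in units of the fitted standard deviation of $q$, let $\sigma_0$ be the pilot's noise level, and put

$$\cosh\theta=1+\sigma_0^2,\qquad \Omega=\sqrt{\frac{2\log N}{\theta\tanh\theta}},\qquad \Delta=\frac{2\pi}{\Omega}.$$

The fit determines the Fourier transform of $q$ up to frequency $(1+o(1))\Omega$ and no further. In particular, it cannot exclude scores that lie locally on a lattice of spacing $\Delta$. The frequency $\Omega$ is strictly larger than the cutoff $\sqrt{\log N}/\sigma_0$ of direct Fourier inversion. For an undetectable lattice, the TKL cutoff can fall in a gap or on a lattice point, and we show that these are the best and worst cases.

Several of our tools are borrowed. Wu and Verdú [10] imitated a Gaussian by Gauss quadrature. Rescaled Gauss–Hermite rules and Hermite expansions of Gaussian kernels appear in kernel quadrature [11, 12]. Lower bounds through moment matrices appear in Ma, Wu and Yang [13]. The extremal functions we use are due to Carneiro, Littmann and Vaaler [14]. Ma, Wu and Yang found the order of the exponent for approximating a Gaussian by finite mixtures, and left its exact value open. We show that it is $2\theta$.

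Section 2 formulates the problem. Section 3 finds the resolution, constructs the examples, and treats the two measures. Section 4 deduces the exponent for finite mixtures, Section 5 gives an example of microarray size, and Section 6 discusses the scope of the results.

## 2 Problem Representation

Write $\gamma$ for the standard Gaussian law, $\varphi$ and $\Phi$ for its density and distribution function, $\bar\Phi=1-\Phi$, and $\varphi_t$ for the density of $N(0,t^2)$. Fourier transforms are $\hat q(\omega)=\int e^{i\omega r}dq(r)$.

Each object independently has a true score $r=Q(U)$, where $U$ is uniform on $(0,1)$ and $Q$ is the quantile function of $q$. The true ranking is by $U$, which also breaks ties. A study observes $s=r+\sigma Z$, with independent $Z\sim\gamma$. Its sample size is proportional to $\sigma^{-2}$.

We fix $\sigma_0>0$ and $\alpha=K/N\in(0,1)$, and put $L=\log N$ and $z=\bar\Phi^{-1}(\alpha)$. Constants $c,C>0$ may change from line to line. They depend only on $\sigma_0$, $\alpha$ and, where present, a parameter $\eta$. All estimates are for large $N$.

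### 2.1 Ranking Error Measures

The expected fraction of wrongly ordered pairs, $1-\mu_\tau$ in [1], is

$$e_\tau(q,\sigma)=\iint\bar\Phi\Big(\frac{|r-r'|}{\sqrt2\,\sigma}\Big)\,dq(r)\,dq(r').$$

For the Gaussian, $e_\tau(\gamma,\sigma)=\arctan(\sigma)/\pi$ by [1, eq. 5].

For the TKL, a threshold $x$ makes two kinds of mistakes, with probabilities

$$A(x)=P(U>1-\alpha,\ s\le x),\qquad B(x)=P(U\le1-\alpha,\ s>x).$$

These agree at the threshold $x_\alpha$ defined by $P(s>x_\alpha)=\alpha$. The missed fraction of the list is

$$e_f(q,\sigma)=A(x_\alpha)/\alpha=B(x_\alpha)/\alpha.$$

Since $A$ increases and $B$ decreases, every $x$ satisfies

$$\min\{A(x),B(x)\}\le\alpha e_f\le\max\{A(x),B(x)\}.\tag{1}$$

The number $1-e_f$ is the large-$N$ overlap of [1]. Indeed, replacing each of the two lists by its population threshold set, and then the size of their intersection by its mean, costs three binomial fluctuations. Hence the realized overlap $f$ satisfies $E|f-(1-e_f)|\le3/\sqrt K$.

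Both errors are nondecreasing in $\sigma$. For $e_\tau$ this is clear. For $e_f$, the probability $P(U>1-\alpha\mid s)$ is nondecreasing in $s$, so thresholding is optimal among randomized rules that select with probability $\alpha$. Adding more noise before thresholding is one such rule.

### 2.2 Distributions That Fit the Pilot

Put $\rho=(1+\sigma_0^2)^{-1/2}$ and $\kappa=\sqrt{1-\rho^2}$. The standardized pilot score $y=\rho(r+\sigma_0Z)$ has density

$$h_q(y)=\int\varphi_\kappa(y-\rho r)\,dq(r)$$

and distribution function $H_q$. Note that $h_\gamma=\varphi$. With $\delta=N^{-1/2}\log N$, define

$$\mathcal Q_N=\big\{q:\ |H_q(y)-\Phi(y)|\le\delta e^{-y^2/4}+\delta^2\ \text{ for all }y\big\}.$$

No smoothness or moment assumption is made on $q$.

Membership in $\mathcal Q_N$ can be certified from the pilot. Let $P_q$ be the law of $y$. Since $\bar\Phi(|y|)\le\frac12e^{-y^2/2}$,

$$\sup_{\text{half-lines }I}\big|\sqrt{P_q(I)}-\sqrt{\gamma(I)}\big|\le\delta/2\quad\Longrightarrow\quad q\in\mathcal Q_N.\tag{2}$$

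By the relative deviation inequalities [15, Theorem 5.1], the empirical law is within $C\sqrt{L/N}$ of $P_q$ in this distance, with probability at least $1-1/N$. Consider the test that accepts when the empirical law is within $\delta/4$ of $\gamma$. With probability at least $1-1/N$, it accepts under $\gamma$ and rejects under any $q\notin\mathcal Q_N$.

Our examples satisfy a stronger condition. Let $d(q)=\|\sqrt{h_q}-\sqrt\varphi\|_2$, and call a sequence $q_N$ *undetectable* if $Nd(q_N)^2\to0$. The total variation distance between the whole pilot under $q_N$ and under $\gamma$ then tends to zero, so no test separates them. The distance in (2) is at most $d(q)$, so such $q_N$ eventually belong to $\mathcal Q_N$.

## 3 Analytical Solution

We use the orthonormal Hermite functions $\psi_n(x)$, which are polynomials of degree $n$ times $e^{-x^2/2}$. They satisfy [16, 17]

$$|\psi_n|\le\pi^{-1/4},\qquad|\psi_n'|\le C\sqrt{n+1},\qquad\Big|\int\psi_n\Big|\le C,$$

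$$\sqrt2\,x\psi_n=\sqrt{n+1}\,\psi_{n+1}+\sqrt n\,\psi_{n-1},\qquad\psi_n''+(2n+1-x^2)\psi_n=0.$$

Mehler's formula states that $\sum_ne^{-n\theta/2}\psi_n(x)\psi_n(x')$ is a positive constant times

$$\exp\Big(-\tfrac12\coth(\theta/2)(x^2+x'^2)+\frac{xx'}{\sinh(\theta/2)}\Big).$$

Put $a^2=\tanh\theta$ and $b^2=2\tanh(\theta/2)$, and define three orthonormal bases:

$$u_n(r)=a^{-1/2}\psi_n(r/a),\qquad v_n(y)=b^{-1/2}\psi_n(y/b),\qquad w_n(r)=(\sqrt2a)^{-1/2}\psi_n\big(r/(\sqrt2a)\big).$$

From $\rho^2=1/\cosh\theta$ we get

$$\frac1{\kappa^2}=\frac{\coth(\theta/2)}{a^2},\qquad\frac{1+\rho^2}{2\kappa^2}=\frac{\coth(\theta/2)}{b^2},\qquad\frac\rho{\kappa^2}=\frac1{ab\sinh(\theta/2)}.$$

Comparing exponents gives, for a constant $C_0>0$,

$$\frac{\varphi(r)\varphi_\kappa(y-\rho r)}{\sqrt{\varphi(y)}}=\sqrt{\varphi(y)}\,\varphi_\kappa(r-\rho y)=C_0\sum_ne^{-n\theta/2}u_n(r)v_n(y).\tag{3}$$

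For a finite, compactly supported measure $p$, let $d\mu_p=dp/\varphi$ and

$$D_n(p)=\int u_n\,d\mu_p-\int u_n\,dr.$$

Integrate (3) against $v_n(y)\,dy$, and then against $d\mu_p-dr$. This yields

$$\int v_n\,\frac{h_p-\varphi}{\sqrt\varphi}\,dy=C_0e^{-n\theta/2}D_n(p).\tag{4}$$

### 3.1 Resolution of the pilot

Equation (4) cannot be applied directly to $q$, because a little distant mass can make $h_q/\sqrt\varphi$ very large. We first trim $q$.

**Lemma 1.** *Every $q\in\mathcal Q_N$ has a restriction $p$ to a bounded interval such that, uniformly in $q$ and $n$,*

$$|D_n(p)|\le N^{-1/2+o(1)}\sqrt{n+1}\;e^{n\theta/2}.$$

*Proof.* Define $Y_0>0$ by $e^{-Y_0^2/4}=\delta$. Then $P_q(|y|>Y_0)\le5\delta^2$, so some $Y\in[Y_0,Y_0+1]$ has $h_q(Y)+h_q(-Y)\le5\delta^2$. Note that $e^{Y^2/4}=\delta^{-1}N^{o(1)}$.

The function $g_r(y)=\varphi_\kappa(y-\rho r)/\sqrt{\varphi(y)}$ is a multiple of a Gaussian density, with fixed variance and peak at $2\rho r/(1+\rho^2)$. Let $p$ be the restriction of $q$ to those $r$ whose peak lies in $[-Y,Y]$.

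The integral of $g_r$ over a half-line that avoids the peak is at most $C$ times its value at the endpoint. Thus $C(g_r(Y)+g_r(-Y))$ bounds $\int_{|y|>Y}g_r$ for retained $r$, and bounds $\int_{|y|\le Y}g_r$ for discarded $r$. Integrating over $q$,

$$\int\frac{|h_p-h_q1_{[-Y,Y]}|}{\sqrt\varphi}\le C\delta^2e^{Y^2/4}=\delta N^{o(1)}.$$

Also $\int_{|y|>Y}\sqrt\varphi\le C\delta$. The left side of (4) is therefore within $\delta N^{o(1)}$ of

$$\int_{-Y}^Yv_n\varphi^{-1/2}\,d(H_q-\Phi).$$

On $[-Y,Y]$ we have $|H_q-\Phi|\,\varphi^{-1/2}\le\delta N^{o(1)}$ and $|(v_n\varphi^{-1/2})'|\le C(\sqrt{n+1}+Y)\varphi^{-1/2}$. Integration by parts bounds the last integral by $\delta N^{o(1)}\sqrt{n+1}$. ∎

The product $w_iw_j$ lies in the span of $u_0,\dots,u_{i+j}$ and has $L^2$ norm at most $C$. For fixed $\eta\in(0,1)$, Lemma 1 and Cauchy–Schwarz therefore give

$$\Big|\int w_iw_j\,d\mu_p-1_{i=j}\Big|\le N^{-\eta/2+o(1)}\qquad\text{for }i,j\le k:=\Big\lfloor\frac{(1-\eta)L}{2\theta}\Big\rfloor.\tag{5}$$

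The positivity of $\mu_p$ lets us turn this near-orthogonality into a Fourier estimate.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c>0$ such that, for large $N$ and all $q\in\mathcal Q_N$,*

$$|\hat q(\omega)-e^{-\omega^2/2}|\le N^{-c}\qquad\text{whenever }|\omega|\le(1-\eta)\Omega.$$

*Proof.* We may assume $\eta<1/2$. Take $p$ and $k$ as in (5), and put

$$c_j(t)=e^{-t^2/2}\frac{(it)^j}{\sqrt{j!}},\qquad S_t=\sum_{j<k}c_j(t)w_j.$$

We have $c_j'=i\sqrt{j+1}\,c_{j+1}+i\sqrt j\,c_{j-1}$ and $(r/a)w_j=\sqrt{j+1}\,w_{j+1}+\sqrt j\,w_{j-1}$. Hence

$$\partial_tS_t-i(r/a)S_t=i\sqrt k\,(c_kw_{k-1}-c_{k-1}w_k),\qquad S_0=w_0.\tag{6}$$

Let $t=a\omega/2$ with $|\omega|\le(1-\eta)\Omega$. Then $t^2\le(1-\eta)(k+1)$. The numbers $|c_j(t)|^2$ are Poisson probabilities with mean $t^2$, so Chernoff's bound gives $|c_{k-1}|+|c_k|\le N^{-c}$ throughout this range. Multiplying (6) by $e^{-itr/a}$, integrating in $t$ and using (5), we obtain

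$$\|S_t-e^{itr/a}w_0\|\le N^{-c}$$

both in $L^2(\mu_p)$ and in $L^2(dr)$.

Now $(e^{itr/a}w_0)^2=e^{i\omega r}\varphi_a(r)$. By Cauchy–Schwarz, its integral against either measure is within $N^{-c}$ of that of $S_t^2$. By (5), the two integrals of $S_t^2$ differ by at most $kN^{-\eta/2+o(1)}$. Therefore the signed measure

$$\nu=e^{-\beta r^2}(p-\gamma),\qquad\beta=(a^{-2}-1)/2>0,$$

has $|\hat\nu|\le N^{-c}$ on $|\omega|\le(1-\eta)\Omega$. Also $|\hat\nu|\le2$ everywhere.

It remains to remove the weight. We use

$$e^{-2\beta(r-x)^2}=e^{2\beta x^2}e^{-\beta(r-2x)^2}e^{-\beta r^2}.$$

Multiplication by $e^{-\beta(r-2x)^2}$ convolves $\hat\nu$ with a kernel whose modulus is the $N(0,2\beta)$ density. Since $\Omega^2\asymp L$, there is $c_*>0$ such that

$$\Big|\int e^{i\omega r}e^{-2\beta(r-x)^2}d(p-\gamma)\Big|\le e^{2\beta x^2}N^{-c_*}\qquad\text{for }|\omega|\le(1-2\eta)\Omega.$$

Choose $X$ by $2\beta X^2=c_*L/2$, and let

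$$T(r)=\sqrt{2\beta/\pi}\int_{-X}^Xe^{-2\beta(r-x)^2}dx\in[0,1].$$

The transforms of $Tp$ and $T\gamma$ differ by at most $N^{-c}$ on this band. A Gaussian tail bound gives $\int(1-T)\,d\gamma\le N^{-c}$. Taking $\omega=0$ then shows that the positive measure $q-Tp$ has mass at most $2N^{-c}$. This proves the claim with $2\eta$ in place of $\eta$, which suffices. ∎

In particular, every sequence $q_N\in\mathcal Q_N$ converges weakly to $\gamma$. The distribution functions of members of $\mathcal Q_N$ thus converge uniformly to $\Phi$.

### 3.2 Undetectable lattices

**Proposition 1.** *There are undetectable sequences $q_N^-$ and $q_N^+$ of finitely supported distributions with the following properties.*

1. *Uniformly on bounded intervals, consecutive atoms are $(1+o(1))\Delta$ apart, and an atom at $x$ has mass $(1+o(1))\Delta\varphi(x)$.*
2. *For $q_N^-$, the top mass $\alpha$ consists of whole atoms. For $q_N^+$, it consists of whole atoms and exactly half of one more.*

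*Proof.* Let $k$ be even and let $\xi_1<\dots<\xi_k$ be the zeros of $\psi_k$. The Gauss–Hermite rule [16], with nodes and weights

$$x_i=\sqrt2\,a\,\xi_i,\qquad m_i=2\sqrt2\,a/\psi_k'(\xi_i)^2,$$

satisfies $\sum_im_iu_n(x_i)=\int u_n\,dr$ for $n<2k$.

*Nodes and weights.* Let $V(\xi)=2k+1-\xi^2$ and $\mathcal E=\psi_k'^2+V\psi_k^2$. Then $\mathcal E'=-2\xi\psi_k^2$, so $|\mathcal E(\xi)-\mathcal E(0)|\le|\xi|$. From $\psi_k(0)^2=\pi^{-1/2}2^{-k}\binom k{k/2}$ we get $\mathcal E(0)\sim2\sqrt{2k}/\pi$. This and Sturm's comparison theorem give, on bounded intervals,

$$m_i\sim\pi a/\sqrt k,\qquad x_{i+1}-x_i\sim\pi a/\sqrt k.\tag{7}$$

For a global bound, note that $(\mathcal E/V)'=2\xi\psi_k'^2/V^2$. The zeros are the eigenvalues of the tridiagonal recurrence matrix, so $\xi_i^2\le2k-2$. Hence $\psi_k'(\xi_i)^2\ge3\psi_k(0)^2\ge c/\sqrt k$, and $\sum_im_i\le Ck^{3/2}$.

*Undetectability.* For $|t|\le1$, let $p^t$ put mass $m_i\varphi(x_i+t)$ at $x_i+t$. Let $q^t$ be its normalization, and let $\ell_t=h_{p^t}/\varphi$. By the first equality in (3),

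$$\ell_t(y)=\sum_im_i\varphi_\kappa(x_i+t-\rho y)=\ell_0(y-t/\rho),\qquad0\le\ell_t\le Ck^{3/2}.$$

We have $D_n(p^0)=0$ for $n<2k$, and $|D_n(p^0)|\le Ck^{3/2}$ for all $n$. By (4) and Parseval's identity,

$$\int(\ell_0-1)^2\varphi\le Ck^3e^{-2k\theta}.\tag{8}$$

Now take $k=L/(2\theta)+L^{2/3}+O(1)$, so that $\pi a/\sqrt k\sim\Delta$. On $|y|\le2\sqrt L$ we have $\varphi(y+t/\rho)\le e^{2\sqrt L/\rho}\varphi(y)$. Elsewhere we use the bound on $\ell_0$. Uniformly in $t$,

$$\int(\ell_t-1)^2\varphi=\int(\ell_0(y)-1)^2\varphi(y+t/\rho)\,dy\le Ck^3\big(e^{2\sqrt L/\rho-2k\theta}+N^{-2+o(1)}\big)=o(1/N).$$

Thus $p^t$ has mass $\int\ell_t\varphi=1+o(1)$, and

$$d(q^t)^2\le\chi^2(h_{q^t}\|\varphi)=\frac{\operatorname{Var}_\gamma\ell_t}{(\int\ell_t\varphi)^2}=o(1/N).\tag{9}$$

Property 1 follows from (7) for every choice of $t$.

*Placing the cutoff.* Let $x_j$ be the node nearest to $z$. The $q^t$-mass of the atoms with index above $j$ is continuous in $t$. By Theorem 1 it converges uniformly to $\bar\Phi(z+t)$, so it equals $\alpha$ for some $t=o(1)$. This defines $q_N^-$. Adding half the mass of atom $j$ and repeating the argument defines $q_N^+$. ∎

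Atoms are only a convenience. Replacing $Q(U)$ by $Q(U)+\varepsilon U$ produces a density. As $\varepsilon\to0$, it changes $d(q)$, and both errors at any given $\sigma$, arbitrarily little.

### 3.3 Local density of the scores

Let $\Lambda_+=\mathbb Z$ and $\Lambda_-=\mathbb Z+\frac12$. For $\lambda>0$ define

$$\vartheta_\pm(\lambda)=\lambda\sum_{j\in\Lambda_\pm}\varphi(j\lambda),\qquad\Theta_\pm(\lambda)=\sqrt{\frac\pi2}\;\lambda\sum_{j\in\Lambda_\pm}\bar\Phi(|j|\lambda).$$

All four functions extend continuously to $\lambda=0$ with value $1$. Poisson summation gives $\vartheta_-<1<\vartheta_+$ for $\lambda>0$.

We use the following rescaled form of [14, Theorems 2 and 3]. *For every $\lambda>0$ there are continuous integrable functions $M_-\le\varphi\le M_+$ whose Fourier transforms are supported in $[-2\pi/\lambda,2\pi/\lambda]$ and whose integrals are $\vartheta_\pm(\lambda)$.*

**Lemma 2.** *The following hold uniformly over $q\in\mathcal Q_N$.*

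*(a) If $t\to0$ and $\Delta/t\to\lambda<\infty$, then uniformly in $x$,*

$$\vartheta_-(\lambda)\varphi(x)-o(1)\le q*\varphi_t(x)\le\vartheta_+(\lambda)\varphi(x)+o(1).$$

*(b) For all $t>0$ and all $x$, $q*\varphi_t(x)\le C(1+\Delta/t)$.*

*(c) For fixed $\eta>0$, every interval of length $(1+\eta)\Delta$ centered in $[z-1,z+1]$ has mass at least $c\Delta$.*

*Proof.* Let $F$ be a fixed continuous integrable function with $\hat F$ supported in $[-W,W]$. If $t\to0$ and $\limsup W/(t\Omega)<1$, then uniformly in $x$,

$$\int t^{-1}F\big((r-x)/t\big)\,dq(r)=\varphi(x)\int F+o(1).\tag{10}$$

Indeed, by Fourier inversion and Theorem 1, replacing $q$ by $\gamma$ costs at most $\|F\|_1\Omega N^{-c}$. For $\gamma$, (10) follows from the uniform continuity of $\varphi$.

For (a), apply (10) to $M_\pm$ with a fixed parameter $\lambda'>\lambda$, and let $\lambda'\downarrow\lambda$.

For (b), use $M_+$ with parameter $2\Delta/t$. The same inversion bound gives $q*\varphi_t\le\vartheta_+(2\Delta/t)\,(\varphi(0)+\Omega N^{-c})$, and $\vartheta_+(\lambda)\le1+\lambda$.

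For (c), take

$$F(u)=\cos^2(\pi u)\,\frac{(1+\eta')^2-4u^2}{(1-4u^2)^2},\qquad(1+\eta')^2=1+\eta.$$

This function is bounded and integrable on the real line, and entire of exponential type $2\pi$. It is nonpositive for $|u|\ge(1+\eta')/2$. Poisson summation over $\Lambda_-$ gives $\int F=2F(1/2)>0$. Apply (10) with $t=(1+\eta')\Delta$. ∎

The constant in Theorem 1 is sharp. If that theorem held up to frequency $(1+\eta)\Omega$, the proof of (c) would exclude gaps of length $(1+o(1))\Delta$ near $z$. The distributions $q_N^\pm$ have such gaps.

To pass from smoothed densities to ranking errors we use Plackett's identity [18]: the derivative of the bivariate normal distribution function with respect to the correlation is its density. Integrating over correlations $\zeta\in(0,1)$ gives

$$\Phi(\min\{u,v\})\,\bar\Phi(\max\{u,v\})=\varphi(v)\int_0^1\varphi_{\sqrt{1-\zeta^2}}(u-\zeta v)\,d\zeta.\tag{11}$$

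Setting $v=0$, and then summing over the lattices,

$$\bar\Phi(|u|)=2\varphi(0)\int_0^1\varphi_{\sqrt{1-\zeta^2}}(u)\,d\zeta,\qquad\Theta_\pm(\lambda)=\int_0^1\vartheta_\pm\Big(\frac\lambda{\sqrt{1-\zeta^2}}\Big)d\zeta.\tag{12}$$

In particular, $\Theta_-<1<\Theta_+$ for $\lambda>0$. Below we write $\sigma_\zeta=\sigma\sqrt{1-\zeta^2}$.

### 3.4 Kendall's rank-correlation

**Theorem 2.** *(a) There is $c>0$ such that, for large $N$, all $q\in\mathcal Q_N$ and all $\sigma>0$,*

$$e_\tau(q,\sigma)\ge(1-N^{-c})\,e_\tau(\gamma,\sigma).$$

*(b) Let $\sigma=\sigma_N\to0$ and $\Delta/\sigma\to\lambda\in[0,\infty]$. If $\lambda<\infty$, then*

$$\sup_{q\in\mathcal Q_N}\frac{e_\tau(q,\sigma)}{e_\tau(\gamma,\sigma)}\to\Theta_+(\lambda/\sqrt2).$$

*If $\lambda=\infty$, then $\sup_{\mathcal Q_N}e_\tau\sim\Delta/(4\sqrt\pi)$. In both cases $q_N^+$ attains the stated asymptotics.*

*Proof.* (a) Let $J(x)=\bar\Phi(|x|/(\sqrt2\sigma))$. By (12), $J$ is a mixture of centered Gaussians. Thus $0\le\hat J\le C\sigma$ and $\int\hat J=2\pi J(0)=\pi$. Moreover,

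$$e_\tau(q,\sigma)=\frac1{2\pi}\int\hat J\,|\hat q|^2.$$

By Theorem 1, $|\hat q|^2\ge|\hat\gamma|^2-g$, where $g=2N^{-c}$ on $|\omega|\le\Omega/2$ and $g=e^{-\omega^2}$ elsewhere. After decreasing $c$, both $\|g\|_1$ and $\|g\|_\infty$ are at most $N^{-c}$. Hence

$$e_\tau(q,\sigma)\ge e_\tau(\gamma,\sigma)-CN^{-c}\min\{1,\sigma\}.$$

The claim follows because $e_\tau(\gamma,\sigma)\ge\min\{1,\sigma\}/4$.

(b) By (12),

$$e_\tau(q,\sigma)=\frac{2\sigma}{\sqrt\pi}\int_0^1\!\!\int\big(q*\varphi_{\sqrt2\sigma_\zeta}\big)\,dq\;d\zeta.$$

Let $\lambda<\infty$. Apply Lemma 2(a) for each $\zeta$, and use $\int\varphi\,dq\to1/(2\sqrt\pi)$. Lemma 2(b) supplies the integrable bound $C/\sqrt{1-\zeta^2}$. We obtain

$$e_\tau(q,\sigma)\le\frac\sigma\pi\big(\Theta_+(\lambda/\sqrt2)+o(1)\big).$$

Together with (a), this settles $\lambda=0$. For $\lambda>0$ the right side is asymptotic to

$$\frac\Delta{2\sqrt\pi}\sum_{j\in\mathbb Z}\bar\Phi\big(|j|\lambda/\sqrt2\big).\tag{13}$$

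For $q_N^+$, keep only the pairs of atoms with the first in $[-R,R]$ and with indices differing by at most $R$. By Proposition 1, letting $N\to\infty$ and then $R\to\infty$ gives (13) as an asymptotic lower bound.

For $\lambda=\infty$, the diagonal pairs of $q_N^+$ contribute at least $(1-o(1))\Delta/(4\sqrt\pi)$. For the upper bound, use $e_\tau(q,\sigma)\le e_\tau(q,\Delta/\lambda')$ with $\lambda'$ fixed, and let $\lambda'\to\infty$ in (13). ∎

### 3.5 Top-K-List overlap

**Theorem 3.** *Let $\sigma=\sigma_N\to0$ and $\Delta/\sigma\to\lambda\in[0,\infty]$. The Gaussian forecast is $e_f(\gamma,\sigma)\sim\varphi(0)\varphi(z)\sigma/\alpha$.*

*(a) If $\lambda<\infty$, then*

$$\inf_{q\in\mathcal Q_N}\frac{e_f(q,\sigma)}{e_f(\gamma,\sigma)}\to\Theta_-(\lambda),\qquad\sup_{q\in\mathcal Q_N}\frac{e_f(q,\sigma)}{e_f(\gamma,\sigma)}\to\Theta_+(\lambda).$$

*(b) If $\lambda=\infty$, then*

$$\inf_{q\in\mathcal Q_N}e_f(q,\sigma)=\Delta\exp\Big(-(1+o(1))\frac{\Delta^2}{8\sigma^2}\Big),\qquad\sup_{q\in\mathcal Q_N}e_f(q,\sigma)\sim\frac{\varphi(z)\Delta}{4\alpha}.$$

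*The undetectable sequences $q_N^-$ and $q_N^+$ attain the stated asymptotics of the infima and suprema, respectively.*

*Proof.* Let $r_\alpha=Q(1-\alpha)$, $u=(r-x_\alpha)/\sigma$ and $v=(r_\alpha-x_\alpha)/\sigma$. An object of the true list is missed with probability $\bar\Phi(u)$, and any other object is selected with probability $\Phi(u)$. Hence

$$2\alpha e_f=A(x_\alpha)+B(x_\alpha)\ge\int\bar\Phi(|u|)\,dq.\tag{14}$$

Objects of the true list have $u\ge v$, and the others have $u\le v$. A different weighting of $A$ and $B$ therefore gives

$$\alpha e_f=\Phi(v)A(x_\alpha)+\bar\Phi(v)B(x_\alpha)=\int\Phi(\min\{u,v\})\,\bar\Phi(\max\{u,v\})\,dq.$$

Insert (12) into (14), insert (11) into the last identity, and use $\varphi(v)\le\varphi(0)$. This gives

$$\int_0^1q*\varphi_{\sigma_\zeta}(x_\alpha)\,d\zeta\ \le\ \frac{\alpha e_f}{\sigma\varphi(0)}\ \le\ \int_0^1q*\varphi_{\sigma_\zeta}\big(x_\alpha+\zeta(r_\alpha-x_\alpha)\big)\,d\zeta.\tag{15}$$

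By weak convergence, $x_\alpha$ and $r_\alpha$ tend to $z$ uniformly over $\mathcal Q_N$. For $q=\gamma$ both sides of (15) tend to $\varphi(z)$, which proves the formula for the forecast.

(a) Apply Lemma 2(a) in (15), with the dominating function from Lemma 2(b). By (12), all limit points of $e_f(q,\sigma)/e_f(\gamma,\sigma)$ lie in $[\Theta_-(\lambda),\Theta_+(\lambda)]$. This settles $\lambda=0$.

Let $\lambda>0$. For $q_N^-$, take $x$ to be the midpoint of the gap at the cutoff. For $q_N^+$, take $x$ to be the divided atom. Atoms outside $[z-1,z+1]$ contribute at most $\bar\Phi(1/(2\sigma))=o(\sigma)$ to $A(x)$ and $B(x)$. By Proposition 1 and dominated convergence, both $A(x)$ and $B(x)$ are asymptotic to

$$\tfrac12\Delta\varphi(z)\sum_{j\in\Lambda_\pm}\bar\Phi(|j|\lambda)\ \sim\ \sigma\varphi(0)\varphi(z)\,\Theta_\pm(\lambda).\tag{16}$$

By (1), so is $\alpha e_f$.

(b) Write $\lambda_N=\Delta/\sigma$. For every fixed $\eta>0$, (14) and Lemma 2(c) give

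$$e_f\ge c\Delta\,\bar\Phi\big((1+\eta)\lambda_N/2\big)$$

on $\mathcal Q_N$. For $q_N^-$, (1) at the midpoint of the gap gives

$$\alpha e_f\le C\Delta\sum_{j\ge0}\bar\Phi\big((1-o(1))(j+\tfrac12)\lambda_N\big)+\bar\Phi\big(\lambda_N/(2\Delta)\big).$$

The last term is eventually below $\Delta e^{-\lambda_N^2}$. Since $\eta$ is arbitrary, these two bounds prove the formula for the infimum.

For $q_N^+$, let $m\sim\Delta\varphi(z)$ be the mass of the divided atom. It contributes exactly $m/2$ to $A+B$ at every threshold, so

$$\alpha\,e_f(q_N^+,\sigma)\ge m/4\qquad\text{for all }\sigma>0.\tag{17}$$

For the matching upper bound, use $e_f(q,\sigma)\le e_f(q,\Delta/\lambda')$ and part (a), and let $\lambda'\to\infty$ on the left side of (16). ∎

#### 3.5.1 Comparison of the two measures

Let $n(q,\epsilon)=\inf\{\sigma^{-2}:e_f(q,\sigma)\le\epsilon\}$ be the normalized sample size needed for TKL error $\epsilon$. As $\epsilon\to0$, the Gaussian forecast is

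$$n(\gamma,\epsilon)\sim\frac{\varphi(z)^2}{2\pi\alpha^2\epsilon^2}.$$

**Corollary 1.** *Let $\epsilon=\epsilon_N\to0$. If $\epsilon/\Delta\to\infty$, then $n(q,\epsilon)\sim n(\gamma,\epsilon)$ uniformly over $\mathcal Q_N$. If $\epsilon/\Delta\to0$, then*

$$\inf_{q\in\mathcal Q_N}n(q,\epsilon)\ \sim\ n(q_N^-,\epsilon)\ \sim\ \frac{4\log N\,\log(\Delta/\epsilon)}{\pi^2\,\theta\tanh\theta},$$

*while $n(q_N^+,\epsilon)=\infty$ for large $N$.*

*Proof.* We use monotonicity in $\sigma$. In the first case, apply Theorem 3(a) at $\sigma=(1\pm\eta)\alpha\epsilon/(\varphi(0)\varphi(z))$, where $\lambda=0$. In the second, apply Theorem 3(b) at $\sigma^{-2}=8(1\pm\eta)\Delta^{-2}\log(\Delta/\epsilon)$. Then let $\eta\to0$. The last assertion follows from (17). ∎

Theorem 2(a) rules out any such saving for Kendall's $\tau$. Its error is a positive definite quadratic form in $q$, so the frequencies hidden from the pilot can only add to it. The TKL error depends on $q$ near a single point, where those frequencies can either open a gap or create a tie.

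## 4 Finite Gaussian Mixtures

The same estimates determine how well $k$ distinct score values can imitate a Gaussian.

**Corollary 2.** *Fix $\sigma_0>0$, and let $\mathcal D$ be the squared Hellinger distance, the Kullback–Leibler divergence or the $\chi^2$ divergence. As $k\to\infty$,*

$$\inf_{|\operatorname{supp}q|\le k}\mathcal D\big(q*\varphi_{\sigma_0}\,\big\|\,\gamma*\varphi_{\sigma_0}\big)=\exp\Big(-\big(2\operatorname{arccosh}(1+\sigma_0^2)+o(1)\big)k\Big).$$

*Proof.* The three divergences are invariant under rescaling and satisfy $d^2\le\mathrm{KL}\le\chi^2$. The upper bound follows from (8) and the identity in (9), using $k-1$ nodes when $k$ is odd.

For the lower bound, fix $\eta\in(0,1)$ and put $N=\lceil e^{2\theta k/(1-\eta)}\rceil$. If $q\in\mathcal Q_N$, then by (5) the Gram matrix of $w_0,\dots,w_k$ in $L^2(\mu_p)$ is invertible for large $k$. This requires at least $k+1$ support points. A distribution with at most $k$ support points therefore lies outside $\mathcal Q_N$, and (2) gives $d(q)^2>\delta^2/4\ge1/N$. Let $\eta\to0$. ∎

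In the normalization of [13], with unit noise and mixing variance $S$, the exponent is $2\operatorname{arccosh}(1+1/S)$. For large $S$ it is asymptotic to $2\sqrt{2/S}$, which agrees with the order $S^{-1/2}$ found there.

## 5 An Application to Gene Selection

The effect is already large at microarray sizes. As in [1], let a study with $n$ patients have noise variance $1/(n-3)$. Take $N=10^4$ genes, true scores with standard deviation $0.05$, and a pilot of 103 patients. In our units, $\sigma_0=2$ and $\rho^2=1/5$.

Here the ordinary five-point Gauss–Hermite distribution $q_5$ suffices:

| Score | $0$ | $\pm\sqrt{5-\sqrt{10}}$ | $\pm\sqrt{5+\sqrt{10}}$ |
|---|---|---|---|
| Mass of each point | $8/15$ | $(7+2\sqrt{10})/60$ | $(7-2\sqrt{10})/60$ |

It is symmetric and shares its first nine moments with $\gamma$. The orthonormal Hermite polynomials $P_j$ of $\gamma$ satisfy $|P_j(r)|\le e^{r^2/4}$ by [17], and $\int e^{r^2/4}dq_5<\sqrt2$. Mehler's formula gives

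$$\chi^2(h_{q_5}\|\varphi)=\sum_{j\ge10,\ j\text{ even}}\rho^{2j}\Big(\int P_j\,dq_5\Big)^2\le\frac{25}{12}\,5^{-10}.$$

The total variation distance between the two complete pilots is thus at most $\frac12\sqrt{e^{N\chi^2}-1}<0.024$.

Let $\alpha=(7-2\sqrt{10})/60\approx0.0113$, close to the value $0.01$ used in [1]. A study of 3,603 patients has $\sigma=1/3$. Put the threshold $1.67\sigma$ below the top atom of $q_5$. Then $A/\alpha\approx0.0475$ and $B/\alpha\approx0.0454$, so by (1) the large-$N$ overlap exceeds 95%.

For the Gaussian, Plackett's identity gives

$$e_f(\gamma,\sigma)=\frac1{2\pi\alpha}\int_0^{\arctan\sigma}\exp\Big(-\frac{z^2}{1+\cos t}\Big)dt,\qquad z\approx2.282.$$

This forecasts an overlap of about 67% for the same study, and about 175,000 patients for an overlap of 95%. The two required sample sizes differ by a factor of almost fifty, although the pilots are nearly indistinguishable.

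## 6 Discussion

We have determined how far the Gaussian forecasts of [1] can move without contradicting the pilot. They are asymptotically correct for large studies that are $o(\log N)$ times the size of the pilot. For studies of order $\log N$ times that size, the possible errors are given by $\Theta_-$ and $\Theta_+$. Beyond that scale, the forecast for Kendall's $\tau$ remains a lower bound, while the TKL error can decay exponentially or stop decaying. The extremes are attained by undetectable distributions, so no other analysis of the pilot scores can exclude them without further assumptions on $q$.

These results do not dispute the finding that lists from small studies are unreliable. They concern the cost of making the lists accurate. Our theorems assume independent additive Gaussian noise, a given fitted Gaussian, and fixed $\alpha$ and $\sigma_0$. Their limits may be approached slowly, since the large parameter is $\log N$. Ranking by absolute scores, lists with $K/N\to0$, and correlated noise are not covered.
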